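# WHAT A GLOBALLY CONVERGENT HOMOTOPY CAN GUARANTEE FOR LINEAR PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationarity properties that a homotopy method can guarantee are determined for every linear program with linear complementarity constraints (LPCC) whose feasible set $X$ is nonempty and bounded. The methods considered have nonzero degree, depend continuously on the objective vector, and obey a priori bounds locally uniform in that vector. A guarantee is a property of all limits of the zeros, including limits along which the objective varies. If these limits satisfy the Lagrange equation, the method is shown to act as an integer combination of linear programs over faces of $X$. Together with a converse, this gives an exact criterion for every stationarity concept. It is also shown that (1) local minimality can be guaranteed if and only if some connected component of $X$ is convex; (2) C-stationarity can be guaranteed from $s$ starting points, without nondegeneracy assumptions, if the greatest common divisor $s$ of the Euler characteristics of the components is nonzero; (3) under the linear independence constraint qualification, fewer starting points never suffice, no number suffices if $s=0$, and M-stationarity requires a convex component; and (4) an explicit probability-one homotopy with bounded zero curves guarantees C-stationarity when the complementarity matrix is a P-matrix and the other constraints confine only the design variables to a polytope. The impossibility results concern the zero set as a whole and do not predict where one particular curve ends.

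**Key words.** complementarity, Euler characteristic, globally convergent, probability-one homotopy, stationarity, topological degree

**AMS subject classifications.** 55M25, 65H20, 65K10, 90C33

## 1. Introduction.

Bilevel linear programs, inverse quadratic programs, and many other disjunctive problems can be written as LPCCs. The feasible set of an LPCC is a union of polyhedra. The standard constraint qualifications fail on it, and the Kuhn–Tucker conditions split into a hierarchy of stationarity concepts [23, 30]. A basic question about any class of algorithms is how far up this hierarchy it can be guaranteed to reach.

Watson, Billups, Mitchell, and Easterling [29] brought probability-one homotopies [6, 28] to bear on LPCCs. The zeros of their map at $\lambda=1$ yield local minimizers. Their convergence theorem needs a rank condition that amounts to nondegeneracy, and it assumes that one of the two multiplier vectors stays bounded. They close by asking for a treatment of degeneracy, an extension to nonlinear problems, and a map adapted to the LPCC whose zero curves can be proved bounded.

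Experience with particular methods suggests a barrier. Smoothing [9] and regularization [24] lead to C-stationary points, which can admit descent directions. Several relaxations whose exact solutions have M-stationary limits lose this property when they are solved inexactly [16]. C-stationarity is the concept that governs the topology of sublevel sets [15], and nondegenerate C-stationary points have been related to the Kuhn–Tucker points of the Scholtes regularization [26]. Stronger conclusions have been reached by choosing among branches [10, 14, 22] or by solving discontinuous equations [13]. In ordinary nonlinear programming, path following may require jumps [12], and global convergence has been proved under geometric hypotheses such as the normal cone condition [19]. None of these results says what a different homotopy map might achieve.

That question is answered here for all maps in the class of section 2.2. The class allows any auxiliary variables and any dependence on the constraint data. It requires continuity in the objective vector, and bounds and convergence that are locally uniform in that vector. For an LPCC with nonempty bounded feasible set $X$, the following will be shown.

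(R1) A stationarity concept can be guaranteed exactly when it contains the support of an integer combination of linear programs over faces of $X$ whose coefficients have nonzero sum (Theorems 1 and 2).

(R2) Local minimality can be guaranteed exactly when some component of $X$ is convex (Theorem 5). Thus, unless an isolated part of the problem is already a linear program, no redesign of the map in [29] can have both locally uniform bounds on its zeros and only local minimizers at $\lambda=1$.

(R3) C-stationarity can be guaranteed whenever some component has nonzero Euler characteristic (Theorem 3). For P-matrix problems with a polytope of design variables and no joint constraints, an explicit map does so (Theorem 4). Degeneracy is allowed in both results.

(R4) Under the linear independence constraint qualification, the Euler characteristic condition is also necessary, the least number of starting points is determined, and M-stationarity requires a convex component (Theorem 6). These obstructions have counterparts for nonlinear constraints (Theorem 7).

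Several ideas are borrowed. Lemma 2 is the polyhedral case of Kashiwara's correspondence between Lagrangian cycles and constructible functions [17], and the associated critical point indices for polyhedra go back to Banchoff [1]. Treating all objectives at once follows the study of the equilibrium graph in game theory [18], where it is known to force a common index on different equations for the same solutions [7]. Theorem 3 uses the construction behind the Becker–Gottlieb transfer [3]. The contribution here is the two-way correspondence between homotopy maps and such cycles, and the resulting classification.

Section 2 fixes the terminology. Section 3 assigns integer weights to an arbitrary homotopy map, and section 4 constructs maps. The limits on convergence are derived in section 5 and illustrated in section 6.

## 2. Notation.

Real $n$-space is written $E^n$, vector inequalities hold componentwise, and $1_Y$ is the indicator function of $Y$. The relative interior of a polyhedron $F$ is $\operatorname{ri}F$, and $F^\perp$ is the space of vectors $c$ for which $c^tz$ is constant on $F$. The one-point compactification of $Y$ is $Y^+$, with base point $\infty$.

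### 2.1. Stationarity conditions for LPCCs.

With $z=(x,y)\in E^n$ and $y\in E^m$, the problem is

$$\text{(LPCC)}\qquad\begin{aligned}\min\quad&c^tz\\ \text{subject to}\quad&g:=Ax+By-f\geqq0,\\&0\leqq y\perp w:=q+Nx+My\geqq0.\end{aligned}$$

The constraints are fixed, and $c$ ranges over $E^n$. The feasible set $X$ is assumed throughout to be nonempty and bounded. Its connected components are $X_1,X_2,\ldots$, and

$$s(X)=\gcd\big(\chi(X_1),\chi(X_2),\ldots\big),$$

where $\chi$ is the Euler characteristic. Thus $s(X)=0$ exactly when every $\chi(X_l)$ vanishes.

The set $X$ is a union of faces of the polyhedron $\{g\geqq0,\ y\geqq0,\ w\geqq0\}$. Let $\mathcal F$ be the set of nonempty faces contained in $X$. Every point of $X$ lies in $\operatorname{ri}F$ for exactly one $F\in\mathcal F$. An index $i$ is *degenerate* at $z$ if $y_i=w_i=0$, and then $z$ is also called degenerate.

DEFINITION 1. *A pair $(z,c)$ with $z\in X$ is* critical *if*

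$$c=\sum_l\pi_l\nabla g_l+\sum_i\big(\mu_i\nabla y_i+\nu_i\nabla w_i\big)\tag{2.1}$$

*for multipliers that vanish on the constraints inactive at $z$. It is* C-stationary *if the multipliers can be chosen with $\pi\geqq0$ and all $\mu_i\nu_i\geqq0$. It is* M-stationary *if they can be so chosen with, in addition, $\mu_i$ and $\nu_i$ never both negative.*

Write $\mathcal W$, $\mathcal C$, and $\mathcal M$ for these sets of pairs, and $\mathcal B$ for the pairs in which $z$ is a local minimizer. Then $\mathcal B\subset\mathcal M\subset\mathcal C\subset\mathcal W$, the first inclusion holding because the constraints are affine [30]. Strongly stationary pairs belong to $\mathcal B$. Criticality has no sign conditions, so all the usual stationarity concepts imply it, and

$$\mathcal W=\bigcup_{F\in\mathcal F}F\times F^\perp .$$

Multipliers that certify C-stationarity on $\operatorname{ri}F$ do so on all of $F$. Hence $\mathcal C$ is a finite union of polyhedra and is closed.

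The *linear independence constraint qualification* (LICQ) holds if the gradients of the active functions among $g_l,y_i,w_i$ are independent at every point of $X$. It holds for almost all $(f,q)$.

For $F\in\mathcal F$ let

$$\Gamma_F=\{(z,c)\mid z\text{ minimizes }c^tz\text{ over }F\}\subset\mathcal W .$$

Membership means that $z$ is the projection of $z-c$ onto $F$. Therefore $(z,c)\mapsto c-z$ is a homeomorphism of $\Gamma_F$ onto $E^n$ (Minty's parametrization [21]), and it will be used to orient $\Gamma_F$. Since $F$ is bounded, the projection $(z,c)\mapsto c$ is properly homotopic to this homeomorphism and has degree one.

DEFINITION 2. *For integer* weights *$\omega=(\omega_F)_{F\in\mathcal F}$, put*

$$j(z,c)=\sum_F\omega_F1_{\Gamma_F}(z,c),\qquad\alpha(z)=\sum_F\omega_F1_F(z).$$

*The* support *$S(\omega)$ is the closure of $\{j\ne0\}$.*

Thus $j(z,c)$ counts, with weights, the linear programs over faces that $z$ solves.

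### 2.2. Homotopy methods.

DEFINITION 3. *A* homotopy method *consists of a relatively open set $U\subset E^n\times[0,1)\times E^p$, a continuous map $\rho(c,\lambda,\xi)$ from $U$ to $E^p$, and a continuous* output *$\zeta:U\to E^n$. The zero set $Z=\rho^{-1}(0)$ must satisfy, for all $R>0$ and $\tilde\lambda<1$,*

(H1) *$Z\cap\{\|c\|\leqq R,\ \lambda\leqq\tilde\lambda\}$ is compact;*

(H2) *$\zeta$ is bounded on $Z\cap\{\|c\|\leqq R\}$.*

*By* (H1)*, the Brouwer degree $d$ of $\rho(c,\lambda,\cdot)$ is independent of $(c,\lambda)$. The method is* globally convergent *if $d\neq0$. Its* limit set *$L$ is the closed set of all limits of $(\zeta,c)$ along sequences in $Z$ with $\lambda\to1$. The method* guarantees *$K\subset\mathcal W$ if $d\ne0$ and $L\subset K$.*

DEFINITION 4. *A* probability-one homotopy with $d$ starting points *is a $C^2$ family $\rho_a$ of homotopy methods with two properties. For each $c$, it is transversal to zero as a function of $(a,\lambda,\xi)$. For almost all $a$, the map $\rho_a(c,0,\cdot)$ has exactly $d\geqq1$ zeros, whose Jacobian determinants are nonzero and of one sign. The family guarantees $K$ if every $\rho_a$ does.*

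For each $c$ and almost all $a$, the parametrized Sard's theorem [6] then gives a smooth zero curve from every starting point. Such a curve cannot return to $\lambda=0$, since its ends would have opposite signs. By (H1), $\lambda\to1$ along it. Three observations describe the scope of Definition 3.

(O1) It contains the usual setting. Suppose that $\rho$ is continuous on $E^n\times[0,1]\times E^p$, that $\zeta$ is a subvector of $\xi$, and that there is a single, nonsingular zero at $\lambda=0$. If the zeros are bounded for bounded $c$, and those at $\lambda=1$ yield pairs in $K$, then the method guarantees $K$. The definition also lets multipliers diverge as $\lambda\to1$.

(O2) For closed $K$, the inclusion $L\subset K$ says that the distance from $(\zeta,c)$ to $K$ tends to zero as $\lambda\to1$, uniformly for bounded $c$. Without uniformity, mere enumeration would qualify. Indeed, let $b^tv$ be distinct for the vertices $v$ of $X$, and average these vertices with weights proportional to $\exp(-c^tv/\tau-b^tv/\sqrt\tau)$, where $\tau=1-\lambda$. For each fixed $c$, the average tends to a global minimizer.

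(O3) Any relatively open and closed part of $Z$ can be discarded by shrinking $U$. All remaining zeros count toward $L$. A hypothesis imposed only on the one curve that is tracked, such as the multiplier bound in [29], is not a guarantee in this sense.

### 2.3. Results used.

Besides standard facts on degree [20] and on the triangulation of semialgebraic sets [4], the following are needed.

(T1) Let $H_c^*$ be Alexander–Spanier cohomology with compact supports and integer coefficients [27, Chapter 6]. For closed sets $Y'\subset Y\subset E^{2n}$, the sequence

$$H_c^n(Y\setminus Y')\to H_c^n(Y)\to H_c^n(Y')\to H_c^{n+1}(Y\setminus Y')$$

is exact. For decreasing closed sets $Y_k$, $H_c^n(\bigcap Y_k)=\varinjlim H_c^n(Y_k)$. An oriented $n$-manifold $V$ has an integral $\int_V:H_c^n(V)\to\mathbb Z$, which is invariant under proper oriented cobordism and is an isomorphism if $V$ is connected.

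(T2) Let $O\subset E^{2n}$ be bounded and open, and let $\Phi:E^{2n}\to E^n$ be continuous with no zero on $Y\cap\partial O$. Pulling back the generator of $H^n(E^n,E^n\setminus0)$ to $H_c^n(Y\cap O)$ and extending by zero gives a class $[\Phi,O]\in H_c^n(Y)$. This class commutes with restriction to closed subsets, and it is unchanged by homotopies of $\Phi$ without zeros on $Y\cap\partial O$. If $V$ is an oriented $n$-manifold and $e:V\to Y$ is proper, then $\int_Ve^*[\Phi,O]$ is the degree of $\Phi\circ e$ on $e^{-1}(O)$.

(T3) There is a linear functional $\chi$ on the span of the indicator functions of convex polyhedra that equals one on every nonempty polyhedron [2, section I.7]. On a finite union of polytopes it is the Euler characteristic. In particular, $\chi(\alpha)=\sum_F\omega_F$.

(T4) If $Y$ is a finite based complex and $\sigma\in\tilde H_n(Y)$, then for some $r$ there is a based map $S^{n+r}\to Y\wedge S^r$ taking the fundamental class to a positive multiple of the $r$-fold suspension of $\sigma$. This is a form of Serre's theorem [25] that stable homotopy and homology agree rationally.

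## 3. The weights of a homotopy map.

LEMMA 1. *A homotopy method with $L\subset\mathcal W$ gives a homomorphism $\Lambda:H_c^n(\mathcal W)\to\mathbb Z$ that factors through restriction to $L$ and has the following property. If $O$ is bounded and open, and $c\ne\bar c$ on $\mathcal W\cap\partial O$, then for all $\lambda$ near one,*

$$\Lambda[c-\bar c,O]=\deg\big(\rho(\bar c,\lambda,\cdot),\ \{\xi\mid(\zeta,\bar c)\in O\}\big).\tag{3.1}$$

*Proof.* Write $e=(\zeta,c)$. Cover $E^n\times[0,1)$ by compact sets $Q_1,Q_2,\ldots$ having a locally finite family of neighborhoods $Q_i'$. By (H1), the part of $Z$ over $Q_i$ is compact. Enlarge it to a compact neighborhood in $U$ that lies over $Q_i'$, and on which every value of $(e,\lambda)$ is within $2^{-i}$ of a value attained on $Z$. The union $Z'$ of these sets is a closed neighborhood of $Z$ in $U$. It satisfies (H1) and has the same limit set $L$.

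On $U\cap\{\lambda>0\}$ choose a smooth map $\tilde\rho$, transversal to zero, with $\|\tilde\rho-\rho\|<\|\rho\|$ outside the interior of $Z'$. All convex combinations of $\rho$ and $\tilde\rho$ have their zeros in $Z'$. The zero set $\tilde Z$ of $\tilde\rho$ is an orientable $(n+1)$-manifold, proper over $E^n\times(0,1)$. Take regular values $\lambda_k\uparrow1$ of $\lambda$ on $\tilde Z$, and let $V_k$ be the corresponding slices. Give them the preimage orientation, normalized so that the projection to $c$ has local degree $\operatorname{sgn}\det D_\xi\tilde\rho$ at its regular points.

Let $Y_k$ be the closure of $e(Z'\cap\{\lambda\geqq\lambda_k\})$. These sets decrease to $L$. For $l>k$, the part of $\tilde Z$ with $\lambda_k\leqq\lambda\leqq\lambda_l$ is an oriented cobordism from $V_k$ to $V_l$, and $e$ maps it properly into $Y_k$. The homomorphisms $\beta\mapsto\int_{V_k}e^*\beta$ on $H_c^n(Y_k)$ are therefore compatible with restriction. By (T1) they define a homomorphism on $H_c^n(L)$. Let $\Lambda$ be its composition with restriction from $\mathcal W$.

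By compactness, $c\neq\bar c$ on $Y_k\cap\partial O$ for large $k$. By (T2), the left side of (3.1) is then the degree of $c-\bar c$ on $V_k\cap e^{-1}(O)$. Counting the preimages of a regular value near $\bar c$ shows that this equals the right side with $\tilde\rho$ in place of $\rho$ and with $\lambda=\lambda_k$. No point of $Z'$ with $c=\bar c$ and $\lambda\geqq\lambda_k$ is mapped into $\partial O$. Homotopy invariance therefore gives (3.1) for $\rho$ and all $\lambda\geqq\lambda_k$. ∎

LEMMA 2. *Every homomorphism $H_c^n(\mathcal W)\to\mathbb Z$ has the form $\sum_F\omega_F\int_{\Gamma_F}$ with integer weights.*

*Proof.* List $\mathcal F$ as $F_1,F_2,\ldots$ in order of nondecreasing dimension, and put $\mathcal W_i=\bigcup_{l\leqq i}F_l\times F_l^\perp$. Then $\Gamma_{F_i}\subset\mathcal W_i$, and

$$\mathcal W_i\setminus\mathcal W_{i-1}=\operatorname{ri}F_i\times F_i^\perp$$

is a connected open subset of the oriented $n$-manifold $\Gamma_{F_i}$. By (T1), the sequence

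$$\mathbb Z\to H_c^n(\mathcal W_i)\to H_c^n(\mathcal W_{i-1})\to0$$

is exact, and $\int_{\Gamma_{F_i}}$ equals one on the image of a generator of $\mathbb Z$. Subtracting a suitable integer multiple of this integral from a homomorphism on $H_c^n(\mathcal W_i)$ thus leaves one that factors through $H_c^n(\mathcal W_{i-1})$. Induction on $i$ completes the proof. ∎

THEOREM 1. *Let a homotopy method of degree $d$ satisfy $L\subset\mathcal W$. Then there are integer weights with $\sum_F\omega_F=d$ such that*

(a) *$S(\omega)\subset L$;*

(b) *if $\bar z$ is isolated in $\{z\mid(z,\bar c)\in\mathcal W\}$, then for each small $\epsilon>0$ and all $\lambda$ sufficiently near one, the degree of $\rho(\bar c,\lambda,\cdot)$ on $\{\xi\mid\|\zeta-\bar z\|<\epsilon\}$ is $j(\bar z,\bar c)$.*

*Proof.* Apply Lemma 2 to $\Lambda$. First take $\bar c=0$ and $O\supset X\times\{0\}$ in (3.1). The left side is $\sum_F\omega_F$, because $c$ has degree one on every $\Gamma_F$. By (H2) and $L\subset\mathcal W$, all zeros of $\rho(0,\lambda,\cdot)$ have $(\zeta,0)\in O$ when $\lambda$ is near one. The right side is therefore $d$.

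Now let $(\bar z,\bar c)\in\mathcal W$. Let $O$ be the product of the $\epsilon$-balls about $\bar z$ and $\bar c$, with $\epsilon$ so small that $\overline O$ meets only those sets $F\times F^\perp$ that contain $(\bar z,\bar c)$. On $\mathcal W\cap\overline O$ the vectors $z-\bar z$ and $c-\bar c$ are then orthogonal. Hence for $t>0$ the map

$$\Phi_t(z,c)=(c-\bar c)-t(z-\bar z)$$

vanishes there only at $(\bar z,\bar c)$. On each $\Gamma_F$, the map $\Phi_1$ is a translate of the orienting homeomorphism. So $\int_{\Gamma_F}[\Phi_1,O]$ is one if $(\bar z,\bar c)\in\Gamma_F$ and zero otherwise, which gives

$$\Lambda[\Phi_1,O]=j(\bar z,\bar c).$$

If this number is nonzero, then $O$ meets $L$, since $\Lambda$ factors through $L$. Letting $\epsilon\to0$ proves (a).

Under the hypothesis of (b), $\Phi_0$ also vanishes only at $(\bar z,\bar c)$ when $\epsilon$ is small. Then $[\Phi_0,O]=[\Phi_1,O]$, and (3.1) proves (b). ∎

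## 4. Probability-one homotopy maps.

The constructions begin with the equations to be solved at $\lambda=1$. A *target system* for $K\subset\mathcal W$ consists of an open set $V\subset E^p$, a continuous map $\zeta:V\to E^n$, and a proper continuous map

$$T=(\kappa,G):V\to E^n\times E^{p-n}$$

such that $(\zeta(\xi),\kappa(\xi))\in K$ whenever $G(\xi)=0$. Its degree is that of $T$. The case $p=n$, with no $G$, is allowed.

LEMMA 3. *The degrees of the target systems for $K$ form a subgroup of $\mathbb Z$. For every $d\geqq1$ in this subgroup, some $C^\infty$ probability-one homotopy with $d$ starting points guarantees $K$.*

*Proof.* The empty system has degree zero. Taking the product of $T$ with an identity map increases $p$ without changing the degree. Two systems with the same $p$ can be moved into disjoint slabs of $E^p$ by homeomorphisms of either orientation. Their union realizes the sum or the difference of the degrees.

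Let $T$ have degree $d\geqq1$, with $p\geqq2$. Giving $T$ the value $\infty$ outside $V$ defines a based self-map of the sphere $(E^p)^+$ of degree $d$. By Hopf's theorem there is a based homotopy $H_\lambda$ with

$$H_\lambda(\xi)=\big((\xi_1+\mathrm i\xi_2)^d,\xi_3,\ldots,\xi_p\big)\quad(\lambda\leqq\tfrac14),\qquad H_\lambda=T\quad(\lambda\geqq\tfrac12).$$

On the open set where $\lambda<1$ and $H_\lambda(\xi)\neq\infty$, choose a smooth $\tilde H$ with $\tilde H_0=H_0$ and $\|\tilde H_\lambda-H_\lambda\|\leqq1-\lambda$. Define

$$\rho_a(c,\lambda,\xi)=\tilde H_\lambda(\xi)-(\lambda c,0)-(1-\lambda)a .$$

As output take $\zeta$ times a continuous function of $\lambda$ that vanishes on $[0,\frac23]$ and equals one at $\lambda=1$.

The derivative in $a$ is invertible, so the family is transversal to zero. If $(a_1,a_2)\ne0$, there are exactly $d$ zeros at $\lambda=0$, all with positive determinant. Every zero satisfies $\|H_\lambda(\xi)\|\leqq\|c\|+\|a\|+1$, and the sublevel sets of $\|H\|$ are compact in $[0,1]\times E^p$. This gives (H1) and (H2). It also shows that any sequence of zeros with $\lambda\to1$ and $c\to\bar c$ has a subsequence along which $\xi$ converges to a solution of $T(\xi)=(\bar c,0)$. Hence $L\subset K$. ∎

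THEOREM 2. *For any $K\subset\mathcal W$, the following are equivalent.*

(a) *Some homotopy method guarantees $K$.*

(b) *There are integer weights with $\sum_F\omega_F\ne0$ and $S(\omega)\subset K$.*

(c) *Some $C^\infty$ probability-one homotopy with finitely many starting points guarantees $K$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Theorem 1.

Assume (b). Triangulate the compact semialgebraic set $\mathcal W^+$ so that $\infty$ is a vertex and every sphere $\Gamma_F^+$ is a subcomplex. Consider the $n$-cycle $\sigma=\sum_F\omega_F[\Gamma_F^+]$. An open $n$-simplex receives the same orientation from all the $\Gamma_F$ containing it, since all are oriented by $c-z$. Its coefficient in $\sigma$ is therefore the constant value of $j$ on it, up to sign. Let $K_0$ be the union of the closed simplices with nonzero coefficients, with $\infty$ removed. Then $K_0\subset S(\omega)$, and $\sigma$ is a cycle of $K_0^+$. Projection to $c$ takes $\sigma$ to $\sum_F\omega_F$ times the fundamental class of $(E^n)^+$.

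By (T4) there is a based map

$$(E^{n+r})^+\to K_0^+\wedge S^r=(K_0\times E^r)^+$$

representing $k$ times the suspension of $\sigma$, for some $k\geqq1$. On the preimage $V$ of $K_0\times E^r$, write this map as $(\zeta,\kappa,G)$. Since $\zeta$ is bounded, $(\kappa,G)$ is proper. It is thus a target system for $K$, of degree $\pm k\sum_F\omega_F\neq0$. Lemma 3 gives (c). ∎

For closed $K$, condition (b) is a matter of linear algebra. The requirements $j(z,c)=0$ for $(z,c)\notin K$ amount to finitely many homogeneous linear equations in $\omega$, and the question is whether they force $\sum_F\omega_F=0$.

For C-stationarity the number of starting points can be specified.

THEOREM 3. *If $s(X)\ne0$, then some $C^\infty$ probability-one homotopy with $s(X)$ starting points guarantees $\mathcal C$. No constraint qualification is needed.*

*Proof.* By Lemma 3 it suffices to find a target system of degree $\pm\chi(X_l)$ for each component $X_l$. Put

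$$\varphi(u,v)=\int_1^2\min(tu,v)\,dt,\qquad\Theta(z)=\sum_l\min(g_l,0)^2+\sum_i\varphi(y_i,w_i)^2 .$$

The function $\varphi$ is semialgebraic, Lipschitz, nondecreasing in both arguments, and $C^1$ off the origin. It vanishes where $\min(u,v)$ does, and $|\varphi|\geqq|\min(u,v)|$. So $\Theta$ is $C^1$ and semialgebraic, with zero set $X$.

A point with $\Theta\leqq\delta$ satisfies the linear constraints of some complementarity pattern to within $\sqrt\delta$. For small $\delta$ that pattern is feasible, so Hoffman's error bound puts the point within $O(\sqrt\delta)$ of $X$. Moreover, for small $\delta$ the function $\Theta$ has no critical value in $(0,\delta]$, and $X\subset\{\Theta\leqq\delta\}$ is a homotopy equivalence [4, 8]. Let $V$ be the interior of the component of $\{\Theta\leqq\delta\}$ containing $X_l$. The map

$$\kappa(z)=-\nabla\Theta(z)\big/\big(\delta-\Theta(z)\big)$$

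is proper on $V$. By the Poincaré–Hopf theorem its degree is $(-1)^n\chi(X_l)$.

The chain rule writes $-\nabla\Theta(z)$ in the form (2.1) with $\pi\geqq0$ and $\mu_i\nu_i\geqq0$. Near a point $(u,0)$ with $u>0$, the function $\varphi$ is independent of $u$. Near $(0,v)$ with $v>0$, it is independent of $v$. Hence each $\bar z\in X$ has a neighborhood on which the multipliers of the constraints inactive at $\bar z$ vanish. Given $\eta>0$, choose these neighborhoods with radius less than $\eta$. They cover $V$ when $\delta$ is small. Every $z\in V$ is then within $\eta$ of a point $\bar z$ with $(\bar z,\kappa(z))\in\mathcal C$.

Let $D$ be a closed ball with $X$ in its interior. The triangulable set $\mathcal C^+$ is a retract of a neighborhood in the compact space $(D\times E^n)^+$, on which projection to $(E^n)^+$ is continuous. Fix such a retraction. For small $\eta$ it can be applied to all the points $(z,\kappa(z))$, and it never moves the second component to its antipode in $(E^n)^+$. It therefore leaves the degree of that component unchanged. The retracted map, restricted to the set where it is finite, is the required target system. ∎

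These are existence theorems, and no efficiency is claimed for their maps. For one important class of problems an explicit map is available. It uses a smoothing of the type in [5], in the spirit of [9].

Let $h(t)=|t|$ for $|t|\geqq1$, extended to a convex $C^3$ function by $h''(t)=\frac{15}8(1-t^2)^2$ on $[-1,1]$. With $\tau=1-\lambda$, put

$$\psi_i=\tfrac12\Big(y_i+w_i-\tau h\big((y_i-w_i)/\tau\big)\Big),\qquad u_l=\max\big((f-Ax)_l,0\big)^3/\tau .$$

Let $\Delta$ and $\Sigma$ be the diagonal matrices of the partial derivatives of $\psi_i$ in $y_i$ and in $w_i$, respectively. They are nonnegative, and $\Sigma+\Delta=I$. Writing $c=(c_x,c_y)$ and taking $(x,y)$ as output, define

$$\rho_a(c,\lambda,x,y,v)=\begin{bmatrix}\lambda\big(c_x-A^tu-N^t\Sigma v\big)+(1-\lambda)(x-a)\\ \psi\\ c_y-(\Sigma M+\Delta)^tv\end{bmatrix}.\tag{4.1}$$

THEOREM 4. *Let $M$ be a P-matrix, let $B=0$, and let $\{x\mid Ax\geqq f\}$ be nonempty and bounded. Then* (4.1) *is a probability-one homotopy with one starting point that guarantees $\mathcal C$, and its zeros are bounded for bounded $c$. For each $c$ and almost all $a$, the zero curve from $\lambda=0$ has finite arc length and its output converges to a C-stationary point, degenerate or not.*

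*Proof.* For nonnegative diagonal matrices with $\Sigma+\Delta=I$, the determinant of $\Sigma M+\Delta$ is a convex combination of principal minors of $M$. These matrices therefore have uniformly bounded inverses. By Hadamard's theorem, $\psi=0$ determines $y$ uniquely from $(\lambda,x)$, and the last block then determines $v$. At $\lambda=0$ the first block gives $x=a$, so there is a single zero, and the Jacobian there is block triangular and nonsingular. The derivative in $(a,y,v)$ is invertible for every $\lambda<1$, which gives transversality.

Let $c$ be bounded. Then $v$ is bounded at the zeros, and the mean value theorem applied to $\psi$ gives $\|y\|=O(1+\|x\|)$. Choose $\hat x$ with $A\hat x\geqq f$, and multiply the first block by $x-\hat x$. Since $u^t(A\hat x-Ax)\geqq u^t(f-Ax)$,

$$\frac\lambda\tau\sum_l\max\big((f-Ax)_l,0\big)^4+(1-\lambda)(x-a)^t(x-\hat x)\leqq\text{const}\cdot\|x-\hat x\| .$$

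The sum grows like $\|x\|^4$, because the polytope is bounded. Hence $x$, and so $y$, is bounded uniformly in $\lambda$, and the sum is $O(\tau)$ as $\lambda\to1$.

Take zeros with $\lambda\to1$ and $(z,c)\to(\bar z,\bar c)$. The preceding estimate and $|\psi_i-\min(y_i,w_i)|\leqq\tau$ show that $\bar z\in X$. Put $\pi=u$, $\mu=\Delta v$, and $\nu=\Sigma v$. Then $\pi\geqq0$ and $\mu_i\nu_i\geqq0$, and eventually the multipliers of all constraints inactive at $\bar z$ are exactly zero. They represent the vector $c+(\tau/\lambda)(x-a,0)$, which tends to $\bar c$. Since $\mathcal C$ is closed, $(\bar z,\bar c)\in\mathcal C$.

Finally, the zero curve is bounded and semialgebraic. It therefore has finite length and a limit. ∎

## 5. Limits on convergence.

THEOREM 5. *Some homotopy method guarantees local minimality if and only if some component of $X$ is convex. In that case one starting point suffices.*

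*Proof.* A convex subset of $X$ lies in a single member of $\mathcal F$, namely the minimal face of any of its relative interior points. A convex component is thus a face $F$, and $\Gamma_F\subset\mathcal B$. Minty's parametrization of $\Gamma_F$ is a target system of degree one, so Lemma 3 applies.

Conversely, suppose that $L\subset\mathcal B$, and take the weights of Theorem 1. Fix $z\in X$. For $F\ni z$ let $C_F$ be the tangent cone of $F$ at $z$, and let $C$ be the sum of these cones. Write $C^*=\{c\mid c^tv\geqq0\text{ for all }v\in C\}$. Then $(z,c)\in\Gamma_F$ means $c\in C_F^*$, and $(z,c)\in\mathcal B$ means $c\in C^*=\bigcap C_F^*$. Thus $j(z,c)=\alpha(z)$ for $c\in C^*$, while Theorem 1(a) gives $j(z,c)=0$ for all other $c$. That is,

$$\sum_{F\ni z}\omega_F1_{C_F^*}=\alpha(z)1_{C^*}.$$

This identity can be dualized as in [2, section IV.1]. Multiply it by the indicator function of $\{c\mid c^tv\leqq-1\}$ and apply (T3). The dual of a polyhedral cone meets this set exactly when $v$ lies outside the cone. Subtracting the result from $\sum_{F\ni z}\omega_F=\alpha(z)$ gives

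$$\sum_{F\ni z}\omega_F1_{C_F}(v)=\alpha(z)1_C(v).\tag{5.1}$$

For small $v$, the left side of (5.1) is $\alpha(z+v)$. Since $X\subset z+C$ near $z$, the function $\alpha$ is locally constant on $X$. Since $\alpha$ vanishes off $X$, the sets $X$ and $z+C$ coincide near $z$ whenever $\alpha(z)\ne0$. In that case $z$ has a convex neighborhood in $X$, so it belongs to only one maximal member of $\mathcal F$.

Now $\chi(\alpha)=d\neq0$, so $\alpha$ is nonzero on some component. The maximal faces in that component are pairwise disjoint. By connectedness there is only one, and the component is convex. ∎

COROLLARY 1. *Suppose that no component of $X$ is convex. Let $\rho$ be continuous on $E^n\times[0,1]\times E^p$, with $z$ a subvector of $\xi$. Assume that, for each $c$, it has a single, nonsingular zero at $\lambda=0$ and that its zeros at $\lambda=1$ yield only local minimizers. Then its zeros are unbounded over some bounded set of objectives.*

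*Proof.* Otherwise $\rho$ would guarantee $\mathcal B$, by (O1). ∎

The corollary covers the map of [29] for every admissible $a$, because the zeros of that map at $\lambda=1$ are strongly stationary. It also covers every continuous replacement with the same properties at $\lambda=0$ and $\lambda=1$.

Under LICQ the function $j$ can be computed. The multipliers in (2.1) are then unique. Call a critical pair *strict* if the multipliers of all active constraints are nonzero.

LEMMA 4. *Assume LICQ, and fix weights $\omega$ and a point $z\in X$. Suppose that $j(z,c)=0$ for every strict pair $(z,c)\notin\mathcal C$. Then $\alpha=\alpha(z)$ on $\operatorname{ri}F$ for every $F\in\mathcal F$ containing $z$. Moreover, every strict pair $(z,c)\in\mathcal C$ satisfies*

$$j(z,c)=(-1)^k\alpha(z),\tag{5.2}$$

*where $k$ is the number of indices $i$ with $\mu_i<0$ and $\nu_i<0$.*

*Proof.* Let $I$ consist of the constraints $g_l$ active at $z$, together with both $y_i$ and $w_i$ for each degenerate $i$. By LICQ, the members of $\mathcal F$ containing $z$ are obtained by releasing a subset $J\subset I$ that contains no complete pair $\{y_i,w_i\}$. Write $F_J$ for this face and $\omega_J$ for its weight, and set $\omega_J=0$ for the other subsets. Define

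$$b(P)=\sum_{J\subset P}\omega_J,\qquad P\subset I .$$

For a strict pair, $j(z,c)=b(P)$, where $P$ is the set of members of $I$ with positive multipliers. Every $P$ arises in this way. By hypothesis, then, $b(P)=0$ if $P$ omits some $g_l\in I$ or contains exactly one member of a pair.

On $\operatorname{ri}F_J$, inclusion–exclusion gives

$$\alpha=\sum_{J'\supset J}\omega_{J'}=\sum_{Q\subset J}(-1)^{|Q|}\,b(I\setminus Q).$$

Since $J$ contains no complete pair, all terms with $Q\ne\emptyset$ vanish. What remains is $b(I)=\alpha(z)$.

If $i$ is degenerate and $P$ contains neither $y_i$ nor $w_i$, then

$$b(P\cup\{y_i,w_i\})+b(P)=b(P\cup\{y_i\})+b(P\cup\{w_i\})=0 .$$

The first equality holds because subsets containing both $y_i$ and $w_i$ have weight zero. Removing $k$ pairs from $I$, one at a time, proves (5.2). ∎

THEOREM 6. *Assume LICQ, and let a globally convergent method of degree $d$ satisfy $L\subset\mathcal W$.*

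(a) *If $L\subset\mathcal C$, then $d$ is a multiple of $s(X)$, and $L$ contains every C-stationary pair over at least one component of $X$.*

(b) *If no component of $X$ is convex, then there are a vertex $z$ and a nonempty open cone of objectives $c$ for which $z$ is not M-stationary. For each fixed $c$ in this cone, $\rho(c,\lambda,\cdot)$ has zeros whose outputs tend to $z$ as $\lambda\to1$.*

*Proof.* Take the weights of Theorem 1.

(a) Lemma 4 applies at every point, so $\alpha$ has a constant value $\alpha_l$ on each $X_l$. By (T3),

$$d=\sum_l\alpha_l\,\chi(X_l).\tag{5.3}$$

Hence $d$ is a multiple of $s(X)$, and some $\alpha_l$ is nonzero. By (5.2), all strict C-stationary pairs over this $X_l$ lie in $L$. Perturbing zero multipliers shows that these are dense among the C-stationary pairs over $X_l$, and $L$ is closed.

(b) At a vertex, each sign pattern of the $n$ active multipliers defines an open cone of objectives on which $j$ is constant. For these objectives the vertex is an isolated critical point. By Theorem 1(b), it suffices to find a vertex and a pattern that is not M-stationary but has $j\ne0$.

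Suppose there is none. Then Lemma 4 applies at every vertex. Two nested faces share a vertex, so $\alpha$ is constant on components. At a degenerate vertex, a pattern with $k=1$ is not M-stationary, so (5.2) forces $\alpha=0$ there.

Every component has a degenerate vertex. Otherwise it would have no degenerate point, its complementarity pattern would be constant, and it would be convex. Thus $\alpha\equiv0$ and $d=\chi(\alpha)=0$, a contradiction. ∎

COROLLARY 2. *Assume LICQ. Then M-stationarity can be guaranteed if and only if $X$ has a convex component. C-stationarity can be guaranteed if and only if $s(X)\ne0$, and the least number of starting points of a probability-one homotopy that does so is $s(X)$. If $X$ is connected, no proper subset of $\mathcal C$ can be guaranteed.*

*Proof.* Combine Theorems 3, 5, and 6 with $\mathcal B\subset\mathcal M$. ∎

In the setting of Theorem 4, $X$ is the graph of a continuous function over a polytope and so is connected. Under LICQ the limit set of (4.1) is therefore exactly $\mathcal C$, and no globally convergent method has a limit set properly contained in it.

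The obstructions do not depend on linearity.

THEOREM 7. *Let $X=\{z\mid g(z)\geqq0,\ \tilde g(z)=0,\ 0\leqq y(z)\perp w(z)\geqq0\}$ be nonempty and compact, with $C^2$ constraint functions whose active gradients are independent at every point of $X$. Let the objective be $\theta(z)+c^tz$, where $\theta$ is $C^1$ and $c$ ranges over $E^n$. Define $\mathcal C$ and $\mathcal M$ with $\nabla\theta(z)+c$ on the left of* (2.1) *and free multipliers for $\tilde g$. Then Theorem* 6(a) *holds. If every component of $X$ contains a degenerate point, no homotopy method guarantees $\mathcal M$.*

*Proof.* First let $\theta=0$. Choose a set of constraints that includes $\tilde g$ and at least one member of each complementary pair. The part of $X$ on which they vanish is a compact manifold with corners. Let $\mathcal F$ consist of the connected components of all these sets, and let $\operatorname{ri}F$ denote the interior of the manifold $F$, which is connected. Replace $F\times F^\perp$ by the normal bundle over $F$ spanned by the chosen gradients, so that $\mathcal W$ is the union of these bundles. Let $\Gamma_F$ be the set of pairs for which $z$ is a Kuhn–Tucker point of $c^tz$ on $F$.

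Each $F$ has positive reach [11]. For a small $r>0$, common to all $F$, the map

$$\Psi(z,c)=\frac{rc}{1+\|c\|}-z$$

is injective on each of the normal bundles, and $-\Psi$ takes $\Gamma_F$ homeomorphically onto the open $r$-neighborhood of $F$. Orient $\Gamma_F$ by $\Psi$. At the point $-\Psi$ of this neighborhood, $-c$ is a positive multiple of the gradient of the squared distance to $F$. By the Poincaré–Hopf theorem, $c$ therefore has degree $\chi(F)$ on $\Gamma_F$.

Lemmas 1 and 2 now hold with the same proofs. In the proof of Theorem 1(a), replace $\Phi_1$ by $\Psi-\Psi(\bar z,\bar c)$. Its zero at $(\bar z,\bar c)$ is isolated on $\mathcal W$, by injectivity on each bundle. This yields weights with $S(\omega)\subset L$ and $d=\sum_F\omega_F\chi(F)$.

Lemma 4 uses only the local correspondence between members of $\mathcal F$ and subsets of active constraints, so it too is unchanged. If $L\subset\mathcal C$, then $\alpha$ is constant on components. Additivity of the compactly supported Euler characteristic over the sets $\operatorname{ri}F$ gives (5.3), and Theorem 6(a) follows as before. If $L\subset\mathcal M$, then (5.2) with $k=1$ makes $\alpha$ vanish on every component with a degenerate point. When all components have such a point, $d=0$.

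For general $\theta$, transport all these sets and maps by $(z,c)\mapsto(z,c-\nabla\theta(z))$. This changes $c$ by a bounded amount on $\mathcal W$, so its degree on each $\Gamma_F$ is unaffected. ∎

The case $m=0$ is included. It gives a necessary condition for homotopy methods that guarantee Kuhn–Tucker points of ordinary nonlinear programs.

## 6. Examples.

The first example has the constraints

$$-1\leqq x\leqq1,\qquad0\leqq y\perp y-x\geqq0 .$$

Its feasible set consists of two segments joined at the origin, and LICQ holds. A method of degree one that guarantees $\mathcal C$ must have $\alpha=1_X$. It thus gives weight $1$ to each segment and weight $-1$ to the origin. The multipliers at the origin are $\mu=c_1+c_2$ and $\nu=-c_1$. When both are negative, $j=-1$ there, so some zeros converge to the origin even though it is then the unique global *maximizer*. A method that simply minimizes over one segment avoids this point for those objectives, but it returns the origin for others at which C-stationarity fails.

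The second example has $x,y\in E^m$ with $m\geqq2$, and the constraints

$$0\leqq y\perp w=y-x\geqq0,\qquad1\leqq\sum_i(y_i+w_i)\leqq2 .$$

Here $M=I$, so the matrix condition (A1) of [29] holds. LICQ also holds: in the coordinates $(y,w)$, the active constraints are a proper subset of the coordinates and at most one bound on their sum. The set $X$ is homeomorphic to $\{x\mid1\leqq\|x\|_1\leqq2\}$, so $\chi(X)=1+(-1)^{m-1}$. For even $m$, no homotopy method guarantees even C-stationarity. For odd $m$, two starting points suffice and one does not.

Finally, LICQ cannot be omitted from Corollary 2. In any LPCC, repeat the constraints $y\geqq0$ and $w\geqq0$ among the $g_l$, and minimize over the face defined by one feasible complementarity pattern. In each pair, the multiplier of the member left as an inequality is nonnegative and can be moved to its copy. Every minimizer over that face thus becomes M-stationary. Theorem 5 is not affected, since it depends only on the set $X$.

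## 7. Conclusions.

Among homotopy methods with locally uniform bounds and convergence, what can be guaranteed for a bounded LPCC is decided by integer weights on the faces of its feasible set. Degeneracy does not prevent a guarantee of C-stationarity, and (4.1) supplies a map with provably bounded curves for the P-matrix problems of Theorem 4. Local minimality cannot be guaranteed unless a component of the feasible set is convex. On all other problems, an algorithm that always finds local minimizers must leave this class, for example by making discontinuous choices or by relying on properties of one particular curve.

Two questions remain open. Without LICQ, Theorem 2 decides whether finitely many starting points suffice, but the multiple introduced by (T4) leaves their least number undetermined. Also, Theorem 6 shows that spurious limits are present for an open set of objectives, but not how often the curve from a random starting point reaches one.
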